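# A Globally Convergent Frozen-Jacobian Newton Method for Monotone Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The interior-point method of Wright and Zhang reuses each matrix factorization for a bounded number of simplified Newton steps. We ask what happens if the matrix is never refactored. We show that on every solvable monotone linear complementarity problem, the simplified Newton method with the Jacobian frozen at an arbitrary positive point converges to a maximally complementary solution, provided that the steps are damped by an explicit ratio test. There is no centering, and the iterates may leave the nonnegative orthant. Convergence is linear if a strictly complementary solution exists. Otherwise the error has exact order $1/k$, and we identify its leading term on the degenerate components. From a point on the central path, every constant step length below $\min(1,2/n)$ also gives convergence. Examples show that constant steps must be $O(1/n)$ for stability, and that stability can fail for $P_*(\kappa)$ matrices with any $\kappa>0$.

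## 1 Introduction

The monotone linear complementarity problem (LCP) asks for a pair $z=(x,y)$ such that

$$y=Mx+q,\qquad (x,y)\ge 0,\qquad XYe=0. \tag{1}$$

Here $M\in\mathbb R^{n\times n}$ is positive semidefinite but not necessarily symmetric, $X=\operatorname{diag}(x)$, $Y=\operatorname{diag}(y)$, and $e$ is the vector of ones. A solution is *strictly complementary* if $x+y>0$. It is *maximally complementary* if every component that is positive in some solution is positive in it.

Interior-point methods apply Newton's method to the two equations in (1). They keep the iterates positive because these equations have unwanted roots. For instance, if $M$ is the identity and $q$ has no zero entry, there are $2^n$ roots, and only one is nonnegative.

Wright and Zhang [18] follow each factorization of the Jacobian by up to $I$ further steps with the same factors. They obtain Q-order $I+2$ when the solution set is bounded and contains a strictly complementary solution. Their model is the simplified Newton method, whose classical convergence theory is local [14]. Accordingly, their inner loop is abandoned as soon as the old matrix fails to make progress inside the orthant.

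We study the iteration in which this loop is never left and positivity is not enforced. It turns out to be globally convergent, and it never converges to an unwanted root.

To see why, freeze the Jacobian at $(e,e)$ and let the step length tend to zero. The resulting flow stays in the set $y=Mx+q$, and $s=x+y$ obeys $\dot s_j=-x_jy_j$. Since $x_jy_j\le s_j^2/4$, the vector $s$ stays positive. For any solution $(x^*,y^*)$, with $s^*=x^*+y^*$, direct calculation gives

$$\frac{d}{dt}\sum_j\big(s_j-s_j^*\log s_j\big)=-(x-x^*)^T(y-y^*)-\sum_j\frac{y_j^*x_j^2+x_j^*y_j^2}{s_j}\le 0,$$

whatever the signs of $x$ and $y$. Thus the relative entropy from every solution is a Lyapunov function.

Section 2 describes the discrete algorithm. In Section 3 we prove that it converges to a maximally complementary solution whenever (1) is solvable. For a strictly feasible start we also bound the gap of an averaged iterate, independently of $M$ and $q$. Section 4 contains technical results on the final phase. Section 5 gives the rate of convergence with and without strict complementarity. The examples in Section 6 show the limits of the theory, and Section 7 discusses earlier work.

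Products, quotients, powers, logarithms and minima of vectors are taken componentwise. Superscripts on vectors and subscripts on scalars count iterations.

## 2 The Algorithm

We allow a target $g\ge0$ for the products and consider

$$y=Mx+q,\qquad (x,y)\ge0,\qquad XYe=g. \tag{2}$$

The choice $g=0$ gives (1) and the fast steps of [18]. A positive multiple of $e$ gives centering steps with a fixed target.

Fix any $z^0=(x^0,y^0)>0$. The search direction at $(x,y)$ solves

$$\begin{bmatrix}M&-I\\ Y^0&X^0\end{bmatrix}\begin{bmatrix}u\\ v\end{bmatrix}=\begin{bmatrix}y-Mx-q\\ g-XYe\end{bmatrix}. \tag{3}$$

The matrix is nonsingular because $M$ is positive semidefinite.

> **Given** $z^0>0$ and $g\ge0$, factor the matrix in (3);
>
> solve (3) at $z^0$ and take the full step $z^1\leftarrow z^0+(u,v)$;
>
> **for** $k=1,2,\dots$
>
> &emsp; solve (3) at $z^k$;
>
> &emsp; choose $\alpha_k$ by rule (R) or rule (C) below;
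>
> &emsp; $z^{k+1}\leftarrow z^k+\alpha_k(u,v)$;
>
> **end for**.

The first step gives $Y^0x^1+X^0y^1=X^0Y^0e+g$, so $z^1$ lies in

$$\Omega=\{(x,y)\mid y=Mx+q,\ \ Y^0x+X^0y>0\}.$$

Unless we mention the full first step, $z^1$ may be any point of $\Omega$. Put

$$\mu_0=(x^0)^Ty^0/n,\qquad \gamma=\min_j x_j^0y_j^0/\mu_0\in(0,1].$$

**Rule (R).** Let $\alpha_k$ be the largest $\alpha\in(0,1]$ such that

$$\alpha x^k\le x^0,\qquad \alpha y^k\le y^0,\qquad 2\alpha^2g\le X^0Y^0e.$$

**Rule (C).** Let $\alpha_k\equiv\alpha\in(0,1]$ with $\alpha<2\gamma/n$. This rule is available when $g=0$, $y^0=Mx^0+q$, and $(y^0)^Tx^1+(x^0)^Ty^1\le n\mu_0$. The full first step satisfies the last condition with equality.

The analysis uses the scaled quantities

$$\xi=x/x^0,\qquad \eta=y/y^0,\qquad s=\xi+\eta,\qquad h=g/(x^0y^0).$$

We use the inner product

$$\langle a,b\rangle=\sum_j\pi_ja_jb_j,\qquad \pi_j=\frac{x_j^0y_j^0}{n\mu_0}\ge\frac\gamma n,$$

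with norm $|\cdot|$. Note that $\langle e,e\rangle=1$ and $\langle\xi,\eta\rangle=x^Ty/(n\mu_0)$.

Let $\mathcal A$ be the set $y=Mx+q$ in the scaled variables. It is *monotone*:

$$\langle\xi-\xi',\eta-\eta'\rangle\ge0\qquad\text{for all }(\xi,\eta),(\xi',\eta')\in\mathcal A. \tag{4}$$

Hence $(\xi,\eta)\mapsto\xi+\eta$ is injective on $\mathcal A$. By dimension, it is an affine bijection onto $\mathbb R^n$. For $k\ge1$ the iterates lie in $\mathcal A$, and (3) becomes

$$s^{k+1}=s^k-\alpha_k(\xi^k\eta^k-h). \tag{5}$$

**Lemma 2.1** *Under either rule there is $\theta\in(0,1)$ such that, for all $k\ge1$,*

$$s^k>0,\qquad \alpha_ks^k\le2e,\qquad \alpha_k(2s^k+s^{k+1})\le6\theta e, \tag{6}$$

$$s^{k+1}\ge s^k(e-\alpha_ks^k/4). \tag{7}$$

*Under rule* (C) *we may take $\theta=\alpha n/(2\gamma)$, and we have $\langle e,s^k\rangle\le1$ and $s^k\le(n/\gamma)e$.*

*Proof.* Inequality (7) follows from (5) and $\xi\eta\le s^2/4$. It shows that $s^k>0$ and $\alpha_ks^k\le2e$ imply $s^{k+1}>0$.

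Under rule (R) we have $\alpha_k\xi^k\le e$ and $\alpha_k\eta^k\le e$. Hence $\alpha_ks^k\le2e$ and

$$\alpha_ks^{k+1}=e-(e-\alpha_k\xi^k)(e-\alpha_k\eta^k)+\alpha_k^2h\le\tfrac32e.$$

So (6) holds with $\theta=11/12$.

Under rule (C) we have $(e,e)\in\mathcal A$, so (4) gives $\langle\xi,\eta\rangle\ge\langle e,s\rangle-1$ on $\mathcal A$. By (5),

$$\langle e,s^{k+1}\rangle-1\le(1-\alpha)\big(\langle e,s^k\rangle-1\big).$$

Thus $\langle e,s^k\rangle\le1$ for all $k$. If $s^k>0$, it follows that $s^k\le(n/\gamma)e$ and $\alpha s^k\le2\theta e$. Induction gives (6). ∎

The iterates need not be nonnegative, but a specific shift makes them so. Define

$$\ell^k=\frac1{\alpha_k}\log\frac{s^{k+1}}{s^k},\qquad \tilde\xi^k=\xi^k+\ell^k,\qquad \tilde\eta^k=\eta^k+\ell^k.$$

**Lemma 2.2** *For all $k\ge1$ we have $(\tilde\xi^k,\tilde\eta^k)\ge0$ and*

$$h+(1-\theta)(\ell^k)^2\le\tilde\xi^k\tilde\eta^k\le h+(\ell^k)^2. \tag{8}$$

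*Proof.* Fix a component, drop the indices, and write $s^+$ for the new value of $s$. By (5),

$$\xi\eta-h=-s\,\frac{\exp(\alpha\ell)-1}{\alpha}. \tag{9}$$

Therefore

$$\tilde\xi\tilde\eta-h=\ell^2-\frac s\alpha\big(\exp(\alpha\ell)-1-\alpha\ell\big)=\ell^2\left[1-\alpha\int_0^1(1-t)\,s\exp(t\alpha\ell)\,dt\right].$$

By convexity, $s\exp(t\alpha\ell)\le(1-t)s+ts^+$. The integral therefore lies between $0$ and $(2s+s^+)/6$, and (6) gives (8).

Next, $\log(1-a)\ge-2a$ for $a\in[0,\frac12]$, so (6) and (7) give $\ell\ge-s/2$. Thus $\tilde\xi+\tilde\eta\ge0$. Since also $\tilde\xi\tilde\eta\ge0$, both numbers are nonnegative. ∎

## 3 Global Convergence

Only the following assumption is needed.

**Assumption 1** *Problem* (2) *has a solution.*

For $a\ge0$ and $b>0$, define the relative entropy

$$D(a,b)=\sum_j\pi_j\Big(a_j\log\frac{a_j}{b_j}-a_j+b_j\Big)\ge0,\qquad 0\log0=0.$$

**Lemma 3.1** *If $(\xi^*,\eta^*)$ is a scaled solution of* (2) *and $s^*=\xi^*+\eta^*$, then $D(s^*,s^{k+1})\le D(s^*,s^k)$ for all $k\ge1$.*

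*Proof.* We drop the index $k$ on the right-hand sides. By (5) and $\xi^*\eta^*=h$,

$$\begin{aligned}
\frac{D(s^*,s^k)-D(s^*,s^{k+1})}{\alpha_k}&=\langle\xi,\eta\rangle-\langle e,h\rangle+\langle s^*,\ell\rangle\\
&=\langle\xi-\xi^*,\eta-\eta^*\rangle+\big\langle e,\ \tilde\xi\eta^*+\tilde\eta\xi^*-2h\big\rangle.
\end{aligned}$$

The first term is nonnegative by (4). The second is nonnegative because Lemma 2.2 gives

$$\tilde\xi\eta^*+\tilde\eta\xi^*\ge2(\tilde\xi\tilde\eta h)^{1/2}\ge2h.$$ ∎

The decrease in Lemma 3.1 does not directly control components on which every solution vanishes. We handle these by averaging. Let $T_k=\sum_{i=1}^k\alpha_i$, and let $\operatorname{av}_k$ denote the average over $i=1,\dots,k$ with weights $\alpha_i/T_k$.

**Lemma 3.2** *Suppose that $\delta\ge0$ satisfies $\log(s^{k+1}/s^1)\le\delta T_ke$. Put $\hat\xi=\operatorname{av}_k\xi^i+\delta e$ and $\hat\eta=\operatorname{av}_k\eta^i+\delta e$. Then $(\hat\xi,\hat\eta)\ge0$ and*

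$$\Big|\operatorname{av}_k\big(h+(1-\theta)(\ell^i)^2\big)^{1/2}\Big|^2\le\langle\hat\xi,\hat\eta\rangle\le\langle e,h\rangle+\frac{\langle e,s^1\rangle}{T_k}+\delta\langle e,\operatorname{av}_ks^i\rangle+\delta^2. \tag{10}$$

*Proof.* The sum defining $\operatorname{av}_k\ell^i$ telescopes, so $\operatorname{av}_k\ell^i\le\delta e$. Hence $\hat\xi\ge\operatorname{av}_k\tilde\xi^i\ge0$, and likewise $\hat\eta\ge\operatorname{av}_k\tilde\eta^i\ge0$. The Cauchy–Schwarz inequality gives

$$(\hat\xi\hat\eta)^{1/2}\ge\operatorname{av}_k(\tilde\xi^i\tilde\eta^i)^{1/2}.$$

With (8), this proves the first inequality.

Averaging (4) over all pairs of iterates and then using (5), we get

$$\langle\operatorname{av}_k\xi^i,\operatorname{av}_k\eta^i\rangle\le\operatorname{av}_k\langle\xi^i,\eta^i\rangle=\langle e,h\rangle+\frac{\langle e,s^1-s^{k+1}\rangle}{T_k}.$$

Since $s^{k+1}>0$, the second inequality follows by expanding $\langle\hat\xi,\hat\eta\rangle$. ∎

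We can now prove the main result.

**Theorem 3.3** *Let $M$ be positive semidefinite, $z^0>0$ and $z^1\in\Omega$, and let the step lengths follow rule* (R) *or rule* (C). *If Assumption 1 holds, then $z^k$ converges to a solution of* (2). *When $g=0$, this solution is maximally complementary. If Assumption 1 fails, the iterates are unbounded.*

*Proof.* Under Assumption 1, Lemma 3.1 bounds $s^k$, and hence $z^k$. It therefore suffices to treat an arbitrary bounded sequence of iterates and show that it converges to a solution with the stated property.

For bounded iterates, the step lengths are bounded away from zero. So $T_k\to\infty$, and Lemma 3.2 applies with $\delta=O(1/T_k)$. Put

$$\psi^i=\big(h+(1-\theta)(\ell^i)^2\big)^{1/2}-h^{1/2}\ge0.$$

Then (10) reads

$$|h^{1/2}+\operatorname{av}_k\psi^i|^2\le|h^{1/2}|^2+O(1/T_k),$$

so $\operatorname{av}_k\psi^i\to0$. Consequently there is a subsequence along which $\psi^i\to0$, that is, $\ell^i\to0$.

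Pass to a further subsequence converging to some $(\xi^\infty,\eta^\infty)\in\mathcal A$. By (9), $\xi^\infty\eta^\infty=h$. By Lemma 2.2, $(\xi^\infty,\eta^\infty)\ge0$. So this point is a solution.

Now apply Lemma 3.1 to this solution. The sequence $D(s^\infty,s^k)$ is nonincreasing, and it tends to zero along the subsequence. Hence it tends to zero, and $z^k\to z^\infty$.

Finally, let $g=0$ and let $(\xi^*,\eta^*)$ be any solution. Since $D(s^*,s^k)$ is bounded, $s_j^*>0$ implies $s_j^\infty>0$. Moreover, (4) gives $\langle\xi^*,\eta^\infty\rangle+\langle\xi^\infty,\eta^*\rangle\le0$, so $\xi^*\eta^\infty=\xi^\infty\eta^*=0$. Thus $\xi_j^*>0$ implies $\xi_j^\infty>0$, and $\eta_j^*>0$ implies $\eta_j^\infty>0$. ∎

The convergence proof uses only (6), $\alpha_k\le1$, and $\sum\alpha_k=\infty$. The sublevel sets of $D(s^*,\cdot)$ are bounded. So under Assumption 1, for any $z^0>0$ and $z^1\in\Omega$, every sufficiently small constant step length also gives convergence.

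For a feasible start there is a bound that does not involve the data.

**Theorem 3.4** *Let $g=0$, and let $z^0>0$ satisfy $y^0=Mx^0+q$. Take the full first step, followed by steps of length $\alpha=\gamma/n$. Put*

$$\delta=\frac{n}{\gamma k}\log\frac n\gamma,\qquad \epsilon_k=\frac n{\gamma k}\Big(1+\log\frac n\gamma\Big),\qquad (\check x,\check y)=\frac{\operatorname{av}_kz^i+\delta z^0}{1+\delta}.$$

*Then*

$$\check y=M\check x+q,\qquad(\check x,\check y)\ge0,\qquad\check x^T\check y\le\epsilon_k\,(x^0)^Ty^0.$$

*If $\epsilon_k\le1$, the iterates themselves satisfy $\operatorname{av}_k\langle e,\operatorname{abs}(\min(\xi^i,\eta^i))\rangle\le4\sqrt{\epsilon_k}$, where $\operatorname{abs}$ is the componentwise absolute value.*

*Proof.* Here $s^1=e$, $T_k=\gamma k/n$ and $\theta=\frac12$. By Lemma 2.1, this $\delta$ is allowed in Lemma 3.2, and the right-hand side of (10) is at most $\epsilon_k(1+\delta)$. The scaled form of $(\check x,\check y)$ is $(\hat\xi,\hat\eta)/(1+\delta)$, which is a convex combination of points of $\mathcal A$. This proves the first claim.

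If $\epsilon_k\le1$, then (10) gives $\frac12|\operatorname{av}_k\operatorname{abs}(\ell^i)|^2\le2\epsilon_k$. Hence $\operatorname{av}_k\langle e,\operatorname{abs}(\ell^i)\rangle\le2\sqrt{\epsilon_k}$. Lemma 2.2 also gives

$$0\le\min(\xi^i,\eta^i)+\ell^i\le\operatorname{abs}(\ell^i),$$

and the second claim follows. ∎

## 4 Technical Results

In this section and the next, $g=0$ and Assumption 1 holds. Let $z^*$ be the limit of the iterates, with scaled form $(\xi^*,\eta^*)$, and define

$$B=\{j\mid\xi_j^*>0\},\qquad N=\{j\mid\eta_j^*>0\},\qquad K=B\cup N,\qquad J=\{1,\dots,n\}\setminus K.$$

By Theorem 3.3, these sets depend only on the problem. The set $J$ is empty exactly when a strictly complementary solution exists.

Under either rule $\alpha_k$ converges to some $\alpha_*>0$, and (6) gives

$$\alpha_*s^*\le2\theta e. \tag{11}$$

Inner products of subvectors use the same weights $\pi_j$. Except in Theorem 5.2, implied constants may depend on the problem and on the run, but not on $k$.

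Let $\mathcal L$ be the subspace parallel to $\mathcal A$. For $a\in\mathbb R^n$, let $(u(a),v(a))$ be the element of $\mathcal L$ with $u(a)+v(a)=a$. Define

$$Ca=(v_B(a),u_N(a))\in\mathbb R^K,\qquad Ca=C_Ka_K+C_Ja_J.$$

The components of the iterate that complement the positive components of $z^*$ form the vector

$$\rho^k=(\eta_B^k,\xi_N^k)=C(s^k-s^*).$$

**Lemma 4.1** *We have $\langle a,C_Ka\rangle\ge|C_Ka|^2$ for all $a\in\mathbb R^K$, and*

$$\operatorname{range}C=\operatorname{range}C_K=(\ker C_K)^\perp.$$

*Proof.* For $j\in K$ we have $u_jv_j=(Ca)_j(a_j-(Ca)_j)$. For $j\in J$ we have $u_jv_j\le a_j^2/4$. Hence (4) gives

$$\langle a_K,Ca\rangle\ge|Ca|^2-|a_J|^2/4\qquad\text{for all }a\in\mathbb R^n.$$

Setting $a_J=0$ proves the first claim.

Now add to $a_K$ an arbitrary multiple of some $b\in\ker C_K$. This does not change $Ca$, so the inequality forces $\langle b,Ca\rangle=0$. Thus

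$$\operatorname{range}C_K\subseteq\operatorname{range}C\subseteq(\ker C_K)^\perp,$$

and the two outer spaces have the same dimension. ∎

The behavior on $J$ is governed by the subspace

$$\mathcal L_J=\{(u_J(a),v_J(a))\mid Ca=0\}.$$

**Lemma 4.2** *Suppose that $J\ne\emptyset$.*

(i) *The subspace $\mathcal L_J$ is monotone. For each $\sigma\in\mathbb R^J$ it contains exactly one pair $(U\sigma,V\sigma)$ with sum $\sigma$, and $U,V$ are linear.*

(ii) *We have $(\xi_J^k,\eta_J^k)=(Us_J^k,Vs_J^k)+O(|\rho^k|)$.*

(iii) *There is exactly one pair $(\xi^\circ,\eta^\circ)\in\mathcal L_J$ with $\xi^\circ>e$, $\eta^\circ>e$ and $(\xi^\circ-e)(\eta^\circ-e)=e$.*

*Proof.* (i) If $Ca=0$, then $u_jv_j=0$ on $K$, so $\langle u_J,v_J\rangle\ge0$. This gives monotonicity and uniqueness. Existence follows from $\operatorname{range}C_J\subseteq\operatorname{range}C_K$.

(ii) By Lemma 4.1, we can choose $b\in\mathbb R^K$ with $C_Kb=\rho^k$ and $|b|=O(|\rho^k|)$. The vector $a=s^k-s^*-(b,0)$ has $Ca=0$ and $a_J=s_J^k$. Hence $(u_J(a),v_J(a))=(Us_J^k,Vs_J^k)$. This pair differs from $(\xi_J^k,\eta_J^k)$ by $O(|b|)$.

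(iii) First, $\mathcal L_J$ contains no nonzero pair that is nonnegative and complementary. Otherwise, adding a small multiple of the corresponding element of $\mathcal L$ to $(\xi^*,\eta^*)$ would give a solution that is nonzero on $J$.

Next, $\mathcal L_J$ contains a positive pair. If it did not, Gordan's theorem would give a nonzero $(a,b)\ge0$ with $\langle b,u\rangle+\langle a,v\rangle=0$ for all $(u,v)\in\mathcal L_J$. Take $(u,v)\in\mathcal L_J$ with $u+v=a+b$. Then

$$-|u-a|^2=\langle u-a,v-b\rangle=\langle u,v\rangle+\langle a,b\rangle\ge0.$$

So $(a,b)=(u,v)\in\mathcal L_J$ and $\langle a,b\rangle=0$, contradicting the previous paragraph.

After multiplying this positive pair by a large number, we see that the monotone affine set $\mathcal L_J-(e,e)$ also contains a positive pair. Consider the map $(p,r)\mapsto pr$ on the positive pairs of this set. Its derivative is nonsingular, because $ru+pv=0$ and $\langle u,v\rangle\ge0$ force $u=v=0$. So its image is open.

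The image is also closed in the open orthant, because monotonicity against one fixed positive pair bounds $(p,r)$ in terms of $\langle p,r\rangle$. Hence the image is the whole open orthant, and it contains $e$.

Finally, if two positive pairs have the same product, then $(p_j-p_j')(r_j-r_j')\le0$ for each $j$, with equality only when $p_j=p_j'$. Monotonicity gives uniqueness. ∎

Write $\sigma^k=s_J^k$ and $m_k=\langle e,\sigma^k\rangle$, with $m_k=0$ if $J=\emptyset$. Put $S^*=\operatorname{diag}(s_K^*)$ and $|\rho|_*^2=\langle\rho,S^*\rho\rangle$.

**Lemma 4.3** *There are $\lambda<1$ and $c>0$ such that, for all large $k$,*

$$|\rho^{k+1}|_*\le\lambda|\rho^k|_*+c\,m_k^2. \tag{12}$$

*If $J\ne\emptyset$, then $\rho^k=O(m_k^2)$ and*

$$\sigma^{k+1}=\sigma^k-\alpha_k(U\sigma^k)(V\sigma^k)+O(m_k^3). \tag{13}$$

*Proof.* On $K$ we have $\xi\eta=(s_K-\rho)\rho$. Applying $C$ to (5) and using Lemma 4.2(ii), we obtain

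$$\rho^{k+1}=G\rho^k+o(|\rho^k|)+O(m_k^2),\qquad G=I-\alpha_*C_KS^*.$$

The matrix $G$ maps $\operatorname{range}C$ into itself. For $\rho\in\operatorname{range}C$, put $b=C_KS^*\rho$. Lemma 4.1 and (11) give

$$|G\rho|_*^2=|\rho|_*^2-2\alpha_*\langle S^*\rho,b\rangle+\alpha_*^2\langle b,S^*b\rangle\le|\rho|_*^2-2\alpha_*(1-\theta)|b|^2.$$

If $b=0$, then $S^*\rho\in\ker C_K$ is orthogonal to $\rho$, so $\rho=0$. Thus $G$ has norm less than one on $\operatorname{range}C$, which proves (12).

Now suppose that $J\ne\emptyset$. Then $m_k>0$, and (7) gives $m_{k+1}\ge(1-o(1))m_k$. Dividing (12) by $m_{k+1}^2$ shows that $|\rho^k|_*/m_k^2$ is bounded. Equation (13) follows from (5) and Lemma 4.2(ii). ∎

**Lemma 4.4** *If $J\ne\emptyset$, then $m_k=O(1/k)$.*

*Proof.* Put $s^\circ=\xi^\circ+\eta^\circ$. For $\delta>0$ and $\sigma\ge0$, define

$$\Phi_\delta(\sigma)=\langle e,\sigma\rangle-\delta\langle s^\circ,\log(e+\sigma/\delta)\rangle.$$

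With respect to $\langle\cdot,\cdot\rangle$, its gradient is $e-\delta s^\circ/(\sigma+\delta e)$. The gradient is bounded uniformly in $\delta$ and $\sigma$, and the Hessian is $O(1/\delta)$.

We first bound the derivative of $\Phi_\delta$ along the leading term of (13). Let $u=U\sigma$ and $v=V\sigma$. Componentwise,

$$\frac{uv}{\sigma+\delta}=v-\frac{v^2+\delta v}{\sigma+\delta}\le v+\frac\delta4-\frac{(v+\delta/2)^2}{\sigma+\delta},$$

and the same holds with $u$ and $v$ exchanged. Multiply the first inequality by $\xi^\circ\ge e$ and the second by $\eta^\circ\ge e$, and add. Since $(u+\delta/2)^2+(v+\delta/2)^2\ge(\sigma+\delta)^2/2$, we obtain

$$\Big\langle s^\circ,\frac{uv}{\sigma+\delta e}\Big\rangle\le\langle\xi^\circ,v\rangle+\langle\eta^\circ,u\rangle+\frac\delta4\langle e,s^\circ\rangle-\frac12\langle e,\sigma\rangle.$$

Monotonicity of $\mathcal L_J$ gives $\langle u-\delta\xi^\circ,v-\delta\eta^\circ\rangle\ge0$. Combining the two inequalities,

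$$\langle\nabla\Phi_\delta(\sigma),uv\rangle\ge\tfrac12\delta\langle e,\sigma\rangle-c_1\delta^2,\qquad c_1=\langle\xi^\circ,\eta^\circ\rangle+\tfrac14\langle e,s^\circ\rangle. \tag{14}$$

Fix $\varepsilon>0$ so small that

$$c_1\varepsilon\le\tfrac18,\qquad \varepsilon\langle e,s^\circ\rangle\log\Big(1+\frac{2n}{\gamma\varepsilon}\Big)\le\tfrac12.$$

Take a large index $l$ and put $\delta=\varepsilon m_l$. Whenever $m_l/2\le m_k\le2m_l$, the choice of $\varepsilon$ gives

$$0\le m_k-m_l/2\le\Phi_\delta(\sigma^k)\le m_k. \tag{15}$$

For such $k\ge l$, Taylor's theorem with (13) and (14) gives

$$\Phi_\delta(\sigma^{k+1})\le\Phi_\delta(\sigma^k)-\tfrac18\alpha_k\varepsilon m_l^2+O(m_l^3)\le\Phi_\delta(\sigma^k)-c_2m_l^2,$$

where $c_2>0$ does not depend on $l$.

It follows that $m_k$ leaves the interval $[m_l/2,2m_l]$ within $c_3/m_l$ iterations, for a constant $c_3$. Until it does, (15) gives $m_k\le\frac32m_l$, and each step changes $m_k$ by $O(m_l^2)$. So it leaves at the lower end.

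Repeating the argument yields indices $l_0<l_1<\cdots$ such that

$$m_{l_{i+1}}<m_{l_i}/2,\qquad l_{i+1}-l_i\le c_3/m_{l_i},\qquad m_k\le2m_{l_i}\ \text{ for }l_i\le k\le l_{i+1}.$$

Summing a geometric series gives $l_{i+1}-l_0\le2c_3/m_{l_i}$. Hence $m_k\le4c_3/(k-l_0)$ for all $k>l_0$. ∎

## 5 Local Convergence

We begin with the strictly complementary case. The solution set need not be a single point, or even bounded.

**Theorem 5.1** *If* (1) *has a strictly complementary solution, then under either rule $z^k$ converges R-linearly to a strictly complementary solution.*

*Proof.* Here $J=\emptyset$, so (12) shows that $\rho^k\to0$ linearly. By (5), $s^{k+1}-s^k=O(|\rho^k|)$. Summing these increments gives the result. ∎

When the Jacobian is frozen near the solution set, the factor gained by each solve is $O(\mu_0)$, uniformly in the number of solves. Let $\mathcal S$ denote the solution set of (1).

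**Theorem 5.2** *Suppose that* (1) *has a strictly complementary solution, and let $c_0\ge1$. There are $c,\bar\mu>0$, depending only on $M$, $q$ and $c_0$, with the following property. If $z^0>0$ satisfies*

$$\mu_0\le\bar\mu,\qquad \gamma\ge1/c_0,\qquad e/c_0\le(x_B^0,y_N^0)\le c_0e,\qquad \operatorname{dist}(z^0,\mathcal S)\le c_0\mu_0,$$

*then the algorithm with the full first step and rule* (R) *satisfies*

$$\|z^k-z^*\|\le(c\mu_0)^{k+1}\qquad\text{for all }k\ge1.$$

*Proof.* In this proof, implied constants depend only on $M$, $q$ and $c_0$. The components of $(y_B^0,x_N^0)$ have exact order $\mu_0$. Since $J=\emptyset$, we have $C=C_K$, and $C$ has norm at most one by Lemma 4.1.

The solution nearest to $z^0$ has scaled sum $\bar s=e+O(\mu_0)$. As $s^1=e$, Lemma 3.1 gives $D(\bar s,s^k)\le D(\bar s,e)=O(\mu_0^2)$. Hence, uniformly in $k$,

$$s^k=e+O(\mu_0),\qquad \rho^k=C(s^k-\bar s)=O(\mu_0),\qquad \alpha_k=1-O(\mu_0).$$

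By (5), it follows that

$$s^{k+1}-s^k=-\rho^k+O(\mu_0|\rho^k|). \tag{16}$$

The fixed linear map $u\mapsto((Mu)_B,u_N)$ has a bounded right inverse on its range. After scaling, this says that each $\rho\in\operatorname{range}C$ is the $(v_B,u_N)$ part of an element of $\mathcal L$ whose $(u_B,v_N)$ part is $O(\mu_0|\rho|)$. So $\rho=Ca$ for some $a=\rho+O(\mu_0|\rho|)$, and therefore

$$C\rho=\rho+O(\mu_0|\rho|).$$

Applying $C$ to (16) now gives $\rho^{k+1}=O(\mu_0|\rho^k|)$. It also follows from (16) that $(\xi_B,\eta_N)=s-\rho$ changes by $O(\mu_0|\rho^k|)$ in step $k$. In the original variables, $\|z^{k+1}-z^k\|=O(\mu_0|\rho^k|)$. Since $\rho^1=O(\mu_0)$, summation gives the result when $\bar\mu$ is small. ∎

With $k=I+1$ solves, this is the exponent $I+2$ of [18]. The corresponding estimate there, inequality (41), contains a factor that grows exponentially in $I^2$, because the neighborhood must be widened at every step. The bound above has no such factor.

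Without strict complementarity, the rate changes. We determine it by rescaling the iterates by the elapsed time, which turns (13) into a frozen Newton iteration for a centering problem.

**Theorem 5.3** *Suppose that* (1) *is solvable but has no strictly complementary solution. Then under either rule, $\|z^k-z^*\|$ lies between two positive multiples of $1/k$ for all large $k$, and $X^kY^ke=O(1/k^2)$. Moreover,*

$$\alpha_*k\,(x_J^k,y_J^k)\longrightarrow(u_J,v_J),$$

*where $(u_J,v_J)$ is the unique positive pair that satisfies*

$$\frac{x_j^0}{u_j}+\frac{y_j^0}{v_j}=1\qquad(j\in J)$$

*and extends to vectors $u,v\in\mathbb R^n$ with $v=Mu$, $u_N=0$ and $v_B=0$.*

*Proof.* Put $\tau_k=T_{k-1}$, so that $\tau_{k+1}=\tau_k+\alpha_k$ and $\tau_k/k\to\alpha_*$. By (7) and $\sigma^k\to0$,

$$\frac1{\sigma_j^{k+1}}\le\frac1{\sigma_j^k}+\alpha_k\Big(\frac14+o(1)\Big).$$

Hence $\liminf\tau_k\sigma_j^k\ge4$ for each $j\in J$. Define

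$$p^k=\tau_kU\sigma^k-e,\qquad r^k=\tau_kV\sigma^k-e,\qquad t^k=p^k+r^k=\tau_k\sigma^k-2e.$$

By the last bound and Lemma 4.4, $t^k$ eventually stays in a compact box contained in $\{t\ge e\}$.

Multiply (13) by $\tau_k+\alpha_k$, and use $p^kr^k-e=\tau_k^2(U\sigma^k)(V\sigma^k)-\tau_k\sigma^k$. This gives

$$t^{k+1}=t^k-\frac{\alpha_k}{\tau_k}(p^kr^k-e)+O(k^{-2}). \tag{17}$$

Let $p^\circ=\xi^\circ-e$, $r^\circ=\eta^\circ-e$ and $t^\circ=p^\circ+r^\circ$. Put $a=p^k-p^\circ$ and $b=r^k-r^\circ$. Then $(a,b)\in\mathcal L_J$, and expanding with $p^\circ r^\circ=e$ gives the identity

$$\frac{t^k-t^\circ}{t^k}\,(p^kr^k-e)=ab+\frac{r^\circ a^2+p^\circ b^2}{t^k}. \tag{18}$$

Let $D_k=D(t^\circ,t^k)$, with the sum taken over $J$. The gradient of $D(t^\circ,\cdot)$ at $t^k$ is $(t^k-t^\circ)/t^k$. On the compact box its Hessian is bounded, and $D_k$ is comparable to $|t^k-t^\circ|^2=|a+b|^2$. Since $\langle a,b\rangle\ge0$, equations (17) and (18) give

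$$D_{k+1}\le(1-c/k)D_k+O(k^{-2})$$

for some $c>0$ and all large $k$. Hence $D_k\to0$.

Thus $\tau_k\sigma^k\to\xi^\circ+\eta^\circ$. By Lemmas 4.2(ii), 4.3 and 4.4,

$$\tau_k(\xi_J^k,\eta_J^k)\to(\xi^\circ,\eta^\circ).$$

For positive vectors, the conditions in Lemma 4.2(iii) are equivalent to $e/\xi^\circ+e/\eta^\circ=e$. This is the stated limit in the original variables, and it gives the lower bound on $\|z^k-z^*\|$.

Finally, $\rho^k=O(k^{-2})$, so $\xi^k\eta^k=O(k^{-2})$. Summing (5) gives $s^k-s^*=O(1/k)$. ∎

In particular, the degenerate components eventually return to the positive orthant and remain there, although the algorithm never asks them to.

## 6 Examples

In the first two examples $g=0$, $z^0=(e,e)$, and $x=0$ is the unique solution. For a constant step length, the iteration on the set $y=Mx+q$ is a quadratic map $x\mapsto\Psi(x)$.

**Lemma 6.1** *Let $\Psi$ be a polynomial map with $\Psi(0)=0$. Suppose that there are a nonzero linear map $\Pi$ and a number $\nu>1$ such that $\|\Pi\Psi(x)\|\ge\nu\|\Pi x\|$ for all $x$ near $0$. Then $0$ is an unstable fixed point, and the set of points whose orbits converge to $0$ has measure zero.*

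*Proof.* An orbit that stays near $0$ must lie in $\ker\Pi$. This proves instability. It also shows that an orbit converging to $0$ satisfies $\Pi\Psi^k(x)=0$ for some $k$.

The polynomial map $\Pi\Psi^k$ is not identically zero, since it is nonzero at small $x$ with $\Pi x\ne0$. So its zero set is null, and so is the union of these sets over $k$. ∎

The first example shows that, for $\gamma=1$, the bound $2/n$ in rule (C) is within a factor of two of the best possible. In particular, damping cannot be omitted when $n\ge5$.

**Proposition 6.2** *Let $n\ge3$ and $\alpha>4/n$. There is an LCP with skew-symmetric $M$, and with $(e,e)$ on its central path, for which the iteration with constant step $\alpha$ converges to a solution from almost no $z^1\in\Omega$.*

*Proof.* For $\varepsilon\in(0,1)$, put $c=(1-\varepsilon)/2$ and $\beta=1+c(n-2)$. Consider

$$y_1=y_2=\beta-c\sum_{j\ge3}x_j,\qquad y_j=\varepsilon+c(x_1+x_2)\quad(j\ge3).$$

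The point $(e,e)$ is feasible. Since $x^Ty=q^Tx$ and $q>0$, the only solution is $x=0$.

Subtracting the first two components of (5) gives

$$x_1^{k+1}-x_2^{k+1}=(1-\alpha y_1^k)(x_1^k-x_2^k).$$

For small $\varepsilon$ we have $\alpha\beta>2$. So Lemma 6.1 applies with $\Pi x=x_1-x_2$. ∎

Recall from [9] that $M$ is a $P_*(\kappa)$ matrix if

$$x^TMx+4\kappa\sum_j\max\{0,x_j(Mx)_j\}\ge0\qquad\text{for all }x.$$

Interior-point theory extends to these matrices. The convergence of the frozen iteration does not.

**Proposition 6.3** *For every $\kappa>0$ there is a $3\times3$ matrix $M$, both a P-matrix and a $P_*(\kappa)$ matrix, with the following property. For $q=e$ and every constant step $\alpha>0$, the iteration converges to the solution from almost no $z^1\in\Omega$.*

*Proof.* Let $P$ be the cyclic permutation matrix, and put $M_a=I+aP$ for $a\ge2$. Its principal minors are $1$ and $1+a^3$, so it is a P-matrix. The symmetric part of $M_2$ is $ee^T$.

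On the unit sphere, $\max_jx_j(M_2x)_j$ is bounded below by some $c_0>0$. Therefore, on that sphere,

$$x^TM_ax\ge-(a-2),\qquad \max_jx_j(M_ax)_j\ge c_0-(a-2).$$

So $M_a$ is a $P_*(\kappa)$ matrix for some $a>2$. Take $M=cM_a$ with $c(a/2-1)>1$. The unique solution is $x=0$, $y=e$, and

$$\Psi(x)=x-\alpha(I+M)^{-1}(x+XMx).$$

Let $\Pi$ be the orthogonal projector onto $e^\perp$. It commutes with the normal matrix $M$. On $e^\perp$, the eigenvalues $\lambda,\bar\lambda$ of $I+M$ have real part $1+c(1-a/2)<0$. Hence $I-\alpha(I+M)^{-1}$ multiplies lengths in $e^\perp$ by $|1-\alpha/\lambda|>1$.

Also $\Pi XMx=O(\|x\|\,\|\Pi x\|)$, because this quadratic map vanishes when $x$ is a multiple of $e$. So Lemma 6.1 applies. ∎

The last example compares (5) with Douglas–Rachford splitting [11], which can use the same factorization. For $z^0=(e,e)$, that method replaces (5) by $s^{k+1}=s^k-\min(x^k,y^k)$. Consider the monotone problem

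$$y_1=x_2,\qquad y_2=1-x_1+2x_2.$$

For $t>0$, one splitting step maps $x=(t,t)$ to $(t/2,t/2)$. The limit $x=0$, $y=(0,1)$ is not strictly complementary, although the solution $x=(\frac12,0)$, $y=(0,\frac12)$ is. By Theorem 5.1, the frozen Newton iteration with rule (R), started at the same point, converges linearly to a strictly complementary solution.

## 7 Final Comments

We have shown that for a solvable monotone LCP, one factorization at one positive point suffices for the damped simplified Newton method to converge. Refactoring is needed only for speed.

The earlier analyses of simplified Newton steps in this setting that we know of are local, or require frequent refactoring. Wright and Zhang [18] and Gonzaga and Bonnans [5] use such steps within path-following methods to obtain fast local convergence. Potra [16] proves convergence of the simplified method to a target one short step away, using the Kantorovich theorem. Gondzio and Sobral [4] analyze quasi-Newton steps between factorizations. Arrizabalaga and Manchester [1] and Pereira and Goulart [15] give residual tests for deciding when to refactor. Theorem 3.3 places no restriction on the distance to the target or on the number of reuses.

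Other algorithms also need few factorizations:

- Douglas–Rachford splitting [11] needs one, but it may miss the maximally complementary solutions, as Section 6 shows.
- The method of Lin, Ma, Ye and Zhang [10] follows the central path of a linear program by splitting with one factorization.
- Ding and Yang [2] give a log-determinant first-order method for semidefinite programming that converges linearly to a strictly complementary solution when one exists. Their method also works with the sum of the complementary variables.
- Jiang, Kyng and Zöcklein [8] solve linear programs with one matrix inverse per constant-factor reduction of the gap. They too use the standard bound on the sum of the scaled variables that appears in Lemma 2.1.

None of these methods is the simplified Newton iteration (3). We do not claim to improve their running times. The bound in Theorem 3.4 is polynomial in $1/\epsilon$ rather than in $\log(1/\epsilon)$, and the linear rate in Theorem 5.1 depends on the data. We have made no numerical experiments.

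Several tools used here are classical. The parametrization by $s$ is Minty's [12]. The function $D$ is Volterra's Lyapunov function for Lotka–Volterra systems; see Goh [3]. Entropy estimates combined with averaging appear in the analysis of the exponential multiplier method by Tseng and Bertsekas [17]. Maximal complementarity of the limit points of interior-point methods is due to Güler and Ye [6], and the role of a reduced problem on $J$ is familiar from the asymptotics of central paths [13]. For the alternative theorem used in Lemma 4.2, see Gordan [7]. To our knowledge, the entropy inequality for the frozen Newton step, the shifted point of Lemma 2.2, and the rescaling (17) are new.

The proof of Lemma 2.2 is componentwise. We do not know whether Theorem 3.3 has an analogue for semidefinite complementarity problems.
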